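\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}
\newcommand{\AP}{\mathrm{AP}}
\allowdisplaybreaks

\begin{document}
\title{The shape of the ratio-of-uniforms region for the generalized exponential posterior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace*{-1.5cm}

\begin{abstract}
In this paper, we study the planar region from which the ratio-of-uniforms method samples the posterior of the log rate of a generalized exponential distribution. Under the independence Jeffreys prior, we prove that two properties hold for every sample containing two distinct values. First, the classical region is convex. This follows from a convexity inequality with the best possible exponent, and it yields an exact sampler whose acceptance probability is at least $1/2$ for all data. Second, when the region is centered at the mode, its lower half contains the mirror image of its upper half. As a consequence, the posterior medians of both parameters are always smaller than the maximum likelihood estimates. We also determine which members of a family of power priors share this ordering.
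\end{abstract}

\section{Introduction}

The generalized exponential (GE) distribution with shape $\alpha>0$ and rate $\lambda>0$ has distribution function $(1-e^{-\lambda x})^{\alpha}$ and density
\begin{equation*}
 f(x;\alpha,\lambda)=\alpha\lambda\left(1-e^{-\lambda x}\right)^{\alpha-1}e^{-\lambda x},\qquad x>0 .
\end{equation*}
It is due to \citet{GK99}; see \citet{GK07} for a review. \citet{GAB13} proved that the maximum likelihood estimate (MLE) exists and is unique, and \citet{MAT12} compared several noninformative priors. \citet{LYW23} studied posterior propriety under the priors
\begin{equation}\label{eq:prior}
 \pi(\alpha,\lambda)\propto \alpha^{-a}\lambda^{-b},\qquad a\ge1,\quad b\le1,
\end{equation}
where $a=b=1$ gives the independence Jeffreys prior. They proposed drawing $\lambda$, or $\ln\lambda$, from its marginal posterior by the ratio-of-uniforms method of \citet{KM77}, as generalized by \citet{WGS91}. They also found numerically that the Bayes estimates improve on the MLE in small samples.

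The ratio-of-uniforms method replaces a density by a planar region, and its cost depends on the shape of that region. The classical region is convex exactly when the density raised to the power $-1/2$ is convex \citep{L00}. Densities with a convex negative power, which are $T$-concave in the terminology of \citet{H95}, admit generators of uniformly bounded cost \citep{L01,L03}. Without such a property, one can use the coverings of \citet{RD26}, whose acceptance probability tends to one for a fixed target as the covering is refined. For the GE posterior, however, the target changes with the data. Under the independence Jeffreys prior it is unbounded on the scale of $\lambda$ and has a polynomial tail on the scale of $\ln\lambda$, so it is log-concave on neither. To our knowledge, no bound on the cost that holds for all data has been given.

We therefore ask what this region looks like for an arbitrary data set. We show that it is convex and that it always leans to the same side. Convexity gives a lower bound on the acceptance probability that is free of the data. The asymmetry implies that the posterior medians of $\alpha$ and $\lambda$ lie below the MLE in every sample, of any size, whether or not the model is correct. Both properties are statements about the profile likelihood, and they refine the uniqueness theorem of \citet{GAB13} in the GE case.

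The paper proceeds as follows. Section \ref{sec:post} gives the convexity inequality for the marginal posterior, and Section \ref{sec:rou} applies it to the sampler. Section \ref{sec:mle} treats the asymmetry and the comparison with the MLE. Section \ref{sec:con} contains some remarks, and all proofs are collected in the Appendix.

\section{The marginal posterior distribution}\label{sec:post}

Throughout, a \emph{sample} consists of $n\ge2$ positive numbers $x_1,\dots,x_n$ that are not all equal. Put
\[
 H(t)=-\ln(1-e^{-t}),\qquad h(t)=\frac{t}{e^t-1},\qquad k=n-a+1,
\]
and suppose that $k>0$. Under the prior \eqref{eq:prior}, the conditional posterior of $\alpha$ given $\lambda$ is the gamma distribution with shape $k$ and rate $\sum_i H(\lambda x_i)$. The marginal posterior density of $z=\ln\lambda$ is proportional to
\begin{equation}\label{eq:p}
 p(z)=e^{(1-b)z}\,\prod_{i=1}^n h(e^zx_i)\,\Big\{\sum_{i=1}^n H(e^zx_i)\Big\}^{-k}.
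\end{equation}
Its tails satisfy
\begin{equation}\label{eq:tails}
\begin{aligned}
 p(z)&\sim e^{(1-b)z}(n|z|)^{-k}, && z\to-\infty,\\
 \ln p(z)&=-e^z\Big(\sum_i x_i-k\min_i x_i\Big)+O(z), && z\to\infty .
\end{aligned}
\end{equation}
Since $k\le n$, the posterior is proper when
\begin{equation}\label{eq:proper}
 b<1\ \text{ and }\ n>a-1,\qquad\text{or}\qquad b=1\ \text{ and }\ n>a .
\end{equation}
These are the conditions used in the proof of \citet{LYW23}, and \eqref{eq:tails} shows that $n>a$ is necessary when $b=1$. We assume \eqref{eq:prior} and \eqref{eq:proper} from now on.

\begin{theorem}\label{thm:convex}
For every sample, $p^{-1/k}$ has a positive second derivative on $\mathbb R$. If $b=1$, the exponent is best possible for every sample: $p^{-1/k'}$ is not convex for any $k'>k$.
\end{theorem}

In particular, $p$ has a unique mode $m$ and is strictly monotone on each side of it. When $a=b=1$, we have $k=n$ and $p(z)$ is proportional to the profile likelihood of $\lambda=e^z$, so that $m$ is the logarithm of the MLE of $\lambda$.

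\section{The generalized ratio-of-uniforms method}\label{sec:rou}

Following \citet{WGS91}, we move the mode to the origin and set $p_0(y)=p(m+y)/p(m)$. For $r>0$, let
\[
 C(r)=\left\{(u,v):\ 0<u\le p_0(v/u^r)^{1/(r+1)}\right\}.
\]
The substitution $v=yu^r$ shows that $C(r)$ has area $(r+1)^{-1}\int p_0$, and that $V/U^r$ has density proportional to $p_0$ when $(U,V)$ is uniform on $C(r)$. The bounding rectangle is $[0,1]\times[v^-,v^+]$, where
\[
 v^-=\inf_{y<0}\,y\,p_0(y)^{r/(r+1)},\qquad v^+=\sup_{y>0}\,y\,p_0(y)^{r/(r+1)} .
\]
A uniform point of this rectangle is accepted with probability
\[
 \AP(r)=\frac{\int p_0(y)\,dy}{(r+1)(v^+-v^-)} .
\]
No uniform bound is possible without centering. A change in the unit of measurement translates $p$, and a large translation makes the uncentered rectangle arbitrarily wide.

\begin{theorem}\label{thm:rou}
The region $C(r)$ has the following properties.
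\begin{itemize}
\item[(i)] If $n\ge a+1$, then $C(1)$ is convex for every sample.
\item[(ii)] If $r(n-a)\ge1$, then for every sample $C(r)$ is bounded and
\begin{equation}\label{eq:AP}
 \AP(r)\ge\frac{\min(r,1)}{r+1}.
\end{equation}
Moreover, $y\,p_0(y)^{r/(r+1)}$ has at most one stationary point on each half-line, and its value at such a point is $v^-$ or $v^+$.
\item[(iii)] If $b=1$ and $r(n-a)<1$, then for every sample $C(r)$ is neither bounded nor convex.
\item[(iv)] If $b=1$ and $r=1/(n-a)\le1$, then the infimum of $\AP(r)$ over samples of size $n$ equals the right-hand side of \eqref{eq:AP}.
\end{itemize}
\end{theorem}

The passage from Theorem \ref{thm:convex} to (i) and (ii) follows the ideas of \citet{L00,L01,L03}. Under the independence Jeffreys prior, a bounding rectangle exists exactly when $r\ge1/(n-1)$. The choice $r=1$ accepts at least half of the proposals on average, for every $n\ge2$ and every sample, and the constant $1/2$ is sharp at $n=2$.

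Part (ii) also shows that a local search finds the true rectangle. This matters because a rectangle based on a false maximum produces draws from the wrong distribution. By \eqref{eq:tails}, both stationary points exist unless $b=1$ and $r(n-a)=1$. In that case the negative one may be absent, and then $v^-=-1/\{n\,p(m)^{1/k}\}$. Algorithm \ref{alg} states the sampler for $r=1$. By part (i), the polygonal envelopes of \citet{L00} can be used in place of the rectangle.

\begin{algorithm}[htbp]
\caption{Exact posterior sampling for $n\ge a+1$}\label{alg}
Find the mode $m$ of $p$, and then $v^-$ and $v^+$ for $r=1$\;
\For{each required draw}{
 \Repeat{$U^2\le p_0(V/U)$}{
  draw independent $U\sim\mathrm{Uniform}(0,1)$ and $V\sim\mathrm{Uniform}(v^-,v^+)$\;}
 set $\lambda=\exp(m+V/U)$ and draw $\alpha\sim\mathrm{Gamma}\big(k,\sum_iH(\lambda x_i)\big)$\;}
\end{algorithm}

\section{Comparison with maximum likelihood estimation}\label{sec:mle}

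Let $(\hat\alpha,\hat\lambda)$ be the MLE and let $\hat z=\ln\hat\lambda$. Comparing a distribution with a reflection of itself is a classical way to order its mean, median and mode; see \citet{vZ79}. The next theorem provides such a comparison for the GE posterior.

\begin{theorem}\label{thm:reflect}
Let $b=1$. For every sample, the ratio $p(\hat z-y)/p(\hat z+y)$ is strictly increasing in $y\ge0$. In particular,
\begin{equation}\label{eq:reflect}
 p(\hat z-y)>p(\hat z+y)\qquad\text{for all } y>0 .
\end{equation}
\end{theorem}

Under the independence Jeffreys prior, \eqref{eq:reflect} shows that $(u,-v)\in C(r)$ whenever $(u,v)\in C(r)$ and $v>0$. In terms of the likelihood, it says that for every $d>1$ the value $\hat\lambda/d$ has a higher profile likelihood than $d\hat\lambda$.

We take as Bayes estimates the marginal posterior medians $\tilde\alpha$ and $\tilde\lambda$, and we write $\lambda_\gamma$ for the posterior $\gamma$-quantile of $\lambda$.

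\begin{theorem}\label{thm:median}
\begin{itemize}
\item[(i)] If $b=1$, then for every sample
\[
 \tilde\alpha<\hat\alpha,\qquad \tilde\lambda<\hat\lambda,\qquad\text{and}\qquad
 \sqrt{\lambda_\gamma\lambda_{1-\gamma}}<\hat\lambda\quad\text{for all }0<\gamma<1 .
\]
\item[(ii)] If $b<1$, then for each fixed $n$ the ratio $\tilde\lambda/\hat\lambda$ is unbounded over samples of size $n$.
\end{itemize}
\end{theorem}

Thus a prior in \eqref{eq:prior} moves both estimates downward for all data if and only if $b=1$. For these priors, every equal-tailed credible interval for $\ln\lambda$ has its midpoint below $\ln\hat\lambda$.

As an illustration, consider the $n=23$ ball bearing lifetimes analyzed by \citet{LYW23} with $a=b=1$. They report the Bayes estimates $(5.0219,\,0.0317)$ and the MLE $(5.2783,\,0.0322)$. By Theorem \ref{thm:median}, no data set can put the posterior medians in the opposite order. By Theorem \ref{thm:rou}, their sampler on the log scale has a bounding rectangle for these data exactly when $r\ge1/22$.

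\section{Concluding remarks}\label{sec:con}

We have shown that, under the independence Jeffreys prior, the ratio-of-uniforms region of the GE posterior is convex and leans toward small rates for every data set. After three one-dimensional optimizations, an exact posterior draw costs at most two evaluations of $p$ on average, and both posterior medians lie below the MLE. The results depend only on the likelihood. They therefore hold also for the Kumaraswamy, generalized Rayleigh and generalized inverted exponential models, which are the laws of $e^{-X}$, $\sqrt X$ and $1/X$ for a GE variable $X$.

Two questions remain. We have not found the worst acceptance probability for $r=1$ and a fixed $n\ge3$. Also, Theorem \ref{thm:median} gives the direction in which the Bayes estimates correct the MLE, but it does not compare their risks.

\section{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
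\renewcommand{\thetable}{A\arabic{table}}

Besides $H$ and $h$, we use the following functions of $t>0$:
\begin{gather*}
 q=e^{-t},\qquad s=t+h=\frac{t}{1-q},\qquad w=s-1,\qquad c=hs=\frac{(t/2)^2}{\sinh^2(t/2)},\\
 \omega=s+h=t\coth(t/2),\qquad \nu=\frac hH,\qquad \eta=\frac cH-\nu^2=\nu(s-\nu).
\end{gather*}
We have $h=qs$, $\;0<q<h<c<1<s$ and $\omega>2$. With $D=t\,d/dt$, differentiation gives
\begin{equation}\label{eq:D}
 DH=-h,\quad Dh=-hw=h-c,\quad Ds=s-c,\quad Dc=c(2-\omega),\quad D\omega=\omega-2c .
\end{equation}
Hence $H,h,c$ are decreasing and $s,w,\omega$ are increasing.

A bar denotes the average over the points $t_i=e^zx_i$, so that $d\bar\varphi/dz=\overline{D\varphi}$. We use Chebyshev's sum inequality in the form
\begin{equation}\label{eq:cheb}
 \bar H\,\bar\varphi\ge\overline{H\varphi}\qquad\text{for nondecreasing }\varphi .
\end{equation}
For $\rho\ge1$, define the following functions of $z$:
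\[
 g_\rho=\ln\bar H-\rho\,\overline{\ln h},\qquad g=g_1,\qquad \mu=\bar h/\bar H .
\]
Then $p\propto\exp\{(1-b)z-kg_{n/k}\}$. The profile likelihood is proportional to $e^{-ng}$, and $\hat\alpha=1/\bar H(\hat z)$.

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:convex}.} Two lemmas are needed.

\begin{lemma}\label{lem:bounds}
For all $t>0$,
\[
 H\ge\frac{2q}{2-q},\qquad \frac{c}{2+H}\le\eta\le\frac c2,\qquad 0<s-\nu\le h .
\]
\end{lemma}

\begin{proof}
The first inequality follows from $H=2\operatorname{artanh}\{q/(2-q)\}$. It is equivalent to $q\le2H/(2+H)$. Also $q=1-e^{-H}\ge H-H^2/2$. Hence $H^2/(2+H)\le H-q\le H^2/2$. Since $h^2=qc$, we have $\eta=c(H-q)/H^2$, which gives the bounds on $\eta$. Finally, $s-\nu=s(1-q/H)$ and $q<H\le q/(1-q)$, so $0<s-\nu\le sq=h$.
\end{proof}

\begin{lemma}\label{lem:second}
For $\rho\ge1$ and all $z$, we have $g_\rho''>g_\rho'>-1$ and $g_\rho''+(g_\rho')^2>0$.
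\end{lemma}

\begin{proof}
By \eqref{eq:D},
\begin{equation}\label{eq:g2}
 g_\rho'=\rho\bar w-\mu,\qquad \mu'=\mu+\mu^2-\frac{\bar c}{\bar H},\qquad
 g_\rho''-g_\rho'=\rho(1-\bar c)+\frac{\bar c}{\bar H}-\mu^2 .
\end{equation}
As $h^2=qc<Hc$, the Cauchy--Schwarz inequality gives $\bar h^2\le\bar H\bar c$, and so $g_\rho''>g_\rho'$. By \eqref{eq:cheb}, $\bar h=\overline{qs}<\overline{Hs}\le\bar H\bar s$. Thus $\mu<\bar w+1$ and $g_\rho'>-1$.

For the last claim, put $\beta=\rho\bar w>0$. From \eqref{eq:g2},
\[
 \bar H\{g_\rho''+(g_\rho')^2\}=\bar c-(2\beta+1)\bar h+(\beta^2+\beta)\bar H+\rho\bar H(1-\bar c).
\]
Since $\rho\ge1$ and $1-c$ is positive and increasing, \eqref{eq:cheb} shows that this is at least $\bar N$, where
\[
 N(t)=c-(2\beta+1)h+(\beta^2+\beta+1-c)H .
\]
If $H\ge2$, then $N>(c-h)+\beta(H-2h)>0$. If $H<2$, then $\eta>c/4$ by Lemma \ref{lem:bounds}, and
\[
 \frac NH=\Big(\beta+\frac12-\nu\Big)^2+\eta+\frac34-c>\frac34(1-c)>0 .
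\]
Hence $\bar N>0$.
\end{proof}

To prove the theorem, let $\rho=n/k\ge1$ and $\delta=(1-b)/k\ge0$. Then $p^{-1/k}\propto\exp(g_\rho-\delta z)$, whose second derivative has the sign of $g_\rho''+(g_\rho'-\delta)^2$. Where $g_\rho'\le0$, this is at least $g_\rho''+(g_\rho')^2>0$. Where $g_\rho'>0$, it is at least $g_\rho''>g_\rho'>0$.

If $b=1$ and $k'>k$, then by \eqref{eq:tails} the function $p^{-1/k'}$ tends to infinity and is $o(|z|)$ as $z\to-\infty$. No convex function behaves in this way. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:rou}.} Let $\kappa=(r+1)/r$ and $\phi=p_0^{-1/\kappa}$. The condition $r(n-a)\ge1$ means that $\kappa\le k$. Under it, $\phi=(p_0^{-1/k})^{k/\kappa}$ satisfies $\phi''>0$ by Theorem \ref{thm:convex}.

(i) For $r=1$, we have $C(1)=\{(u,v):u>0,\ u\phi(v/u)\le1\}$. This set is convex because $u\phi(v/u)$ is the perspective of a convex function.

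(ii) Fix $y\ne0$ and put $\theta=1/\phi(y)\in(0,1)$. Between $0$ and $y$ the function $\phi$ lies below its chord, so
\[
 \Big|\int_0^y p_0\Big|\ge|y|\int_0^1\{1+(\theta^{-1}-1)u\}^{-\kappa}\,du
 =|y|\,\theta\,\frac{r(1-\theta^{1/r})}{1-\theta}\ge\min(r,1)\,|y|\,\theta .
\]
The last step uses $\theta^{1/r}\le\theta$ for $r\le1$, and $\theta^{1/r}\le1-(1-\theta)/r$ for $r\ge1$. Taking the supremum on each half-line and adding gives $\int p_0\ge\min(r,1)(v^+-v^-)$. This proves boundedness and \eqref{eq:AP}. The derivative of $y/\phi(y)$ has the sign of $\phi(y)-y\phi'(y)$. This function equals $1$ at the origin and has derivative $-y\phi''(y)$, so it decreases strictly as $y$ moves away from the origin. The claim about stationary points follows.

(iii) Here $\kappa>k$, so $v^-=-\infty$ by \eqref{eq:tails}. An unbounded set of finite positive area is not convex.

(iv) Here $\kappa=k$ and $r=1/(k-1)$. Take the sample $(\varepsilon,1,\dots,1)$, put $\ell=\ln(1/\varepsilon)$, and let $\varepsilon\to0$. Since $h<1$ and $H(t)\ge-\ln t$, we have $p(z)\le(\ell+n|z|)^{-k}$ for $z\le0$. For $z\ge0$, we use $H(t)\ge-\ln t$ if $z\le\ell/2$, and $H(t)\ge e^{-t}$ otherwise, to get $\ell/H(\varepsilon e^z)\le2(1+z)\exp(\varepsilon e^z)$. Once $k\varepsilon\le1/2$, it follows that
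\[
 \ell^kp(z)\le\{2(1+z)\}^k\exp(e^z/2)\,h(e^z),\qquad z\ge0,
\]
and the right-hand side is integrable. Hence $\int p\le(r/n)\,\ell^{1-k}\{1+o(1)\}$.

Next, $p(m)\ge p(-\sqrt\ell)=\ell^{-k}\{1+o(1)\}$. Letting $y\to-\infty$ in the definition of $v^-$ and using \eqref{eq:tails} gives $-v^-\ge1/\{n\,p(m)^{1/k}\}$. Therefore
\[
 \AP(r)\le\frac{n\int p}{(r+1)\,p(m)^{1-1/k}}\le\frac{r}{r+1}\{1+o(1)\},
\]
which matches \eqref{eq:AP}. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:reflect}.} The main step is the third-order inequality of Lemma \ref{lem:third}. We reduce it to the following inequality for a single observation, in which
\[
 \xi=3-\omega<1,\qquad \tau=1-c\xi,\qquad \tau_*=\min(\tau,1).
\]

\begin{lemma}\label{lem:point}
The function $\tau_*$ is nondecreasing. For all $t>0$ and every number $\mu>0$, with $y=\nu-\mu$,
\[
 J:=\tau_*+\eta\xi+3y^2-y^3-3\eta y+\frac{e^{-\mu}(s-\mu-2)}{5H}>0 .
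\]
\end{lemma}

\begin{proof}
By \eqref{eq:D}, $D\tau=c\{(\omega-2)\xi+\omega-2c\}$, which is positive while $\xi\ge0$. The function $\xi$ is decreasing, and $\tau\ge1$ once $\xi\le0$. So $\tau_*$ is nondecreasing. Define
\[
 Q=\frac{1+H}{(2+H)^2}\le\frac14,\qquad A=\frac\tau2+\frac{1-c}4+Q,\qquad B=\frac{e^{-w}}{5H}.
\]
From \eqref{eq:D} and Lemma \ref{lem:bounds},
\[
 D\nu=\nu-\eta=\nu\{1-(s-\nu)\}>0,\quad D\ln(He^\nu)=-\eta<0,\quad D\ln B=c-(s-\nu)>0 .
\]
Thus $\nu$ increases, $He^\nu$ decreases, and $B$ increases to its limit $e/5$. Table \ref{tab} lists the values that we need. It shows that $\xi>0$ on $(0,2]$. On this interval $\tau_*=\tau$, and each of the three terms of $A$ is increasing.

\begin{table}[htbp]
\centering\small
\caption{Function values used in Lemma \ref{lem:point}, rounded to four decimals}\label{tab}
\begin{tabular}{cccccccccc}\toprule
$t$ & $H$ & $h$ & $c$ & $\omega$ & $\tau$ & $\nu$ & $He^\nu$ & $A$ & $B$\\ \midrule
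$1/2$ & 0.9328 & 0.7707 & 0.9794 & 2.0415 & 0.0612 & & & 0.2605 & \\
$1$ & 0.4587 & 0.5820 & 0.9207 & 2.1640 & 0.2303 & & & 0.3763 & 0.2437\\
$2$ & 0.1454 & 0.3130 & 0.7241 & 2.6261 & 0.7293 & 2.1527 & 1.2518 & & 0.3700\\
$3$ & 0.0511 & 0.1572 & 0.4963 & 3.3144 & 1.1560 & 3.0779 & 1.1089 & & \\ \bottomrule
\end{tabular}
\end{table}

We first show that
\begin{equation}\label{eq:072}
 \tau_*+\eta\xi>0.72\qquad\text{for }t\ge2 .
\end{equation}
If $\xi\ge0$, the left-hand side is at least $\tau(2)$. If $\xi<0$, it is at least $1-c(\omega-3)/2$, so it is enough that $c(\omega-3)<0.56$. For $t\le3$ this holds because $\omega(3)<3.32$. For $t\ge3$, note that $c=t^2e^{-t}/(1-q)^2<1.11\,t^2e^{-t}$, and that the maximum of $t^2(t-3)e^{-t}$, attained at $3+\sqrt3$, is less than $0.342$. Hence
\[
 c(\omega-3)=c(t-3)+2hc<1.11(0.342)+2(0.158)(0.497)<0.56 .
\]
This proves \eqref{eq:072}. We now consider three ranges of $y$.

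\medskip
\emph{Case 1: $y\le9/4$.} We have $3y^2-y^3-3\eta y\ge-\eta^2$. Indeed, for $y\le3/4$ the difference of the two sides is at least $(3y/2-\eta)^2$, while for $3/4\le y\le9/4$ we have $y(3-y)\ge27/16>3\eta$. Minimizing over $\mu$ also gives $e^{-\mu}(s-\mu-2)\ge-e^{-w}$. Consequently
\[
 J\ge\tau_*+\eta\xi-\eta^2-B .
\]
For $t\ge2$, this exceeds $0.72-c(2)^2/4-e/5>0.72-0.132-0.544>0$.

For $t\le2$, Lemma \ref{lem:bounds} gives $\eta(1-\xi)\le c(1-\xi)/2=\{\tau-(1-c)\}/2$. It also gives $\eta(1-\eta)\ge cQ$, because $c/(2+H)\le\eta\le1/2$ and $c<1$. Therefore
\[
 \tau+\eta\xi-\eta^2=\tau-\eta(1-\xi)+\eta(1-\eta)\ge\frac{\tau+1-c}2+cQ\ge A ,
\]
and it remains to check that $A>B$ on $(0,2]$. On $(0,1/2]$ we have $H>0.93$, so $4H^2+H>4$, which is equivalent to $Q>1/(5H)$. Thus $A>Q>B$ there. On $[1/2,1]$ we have $A\ge A(1/2)>B(1)\ge B$. On $[1,2]$ we have $A\ge A(1)>B(2)\ge B$.

\medskip
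In the other two cases $\nu>y>9/4>\nu(2)$, so $t>2$ and \eqref{eq:072} applies. Since $s>\nu$, the last term of $J$ is at least
\begin{equation}\label{eq:last}
 \frac{e^y(y-2)}{5He^\nu}.
\end{equation}

\emph{Case 2: $9/4<y\le3.08$.} Put $d=y-2\in(0,1.08]$. As $t>2$, we have $3\eta<1.1$ and $5He^\nu<6.26$. The tangent bound $e^y\ge e^3d$ shows that \eqref{eq:last} exceeds $3d^2$. Since $3y^2-y^3=4-3d^2-d^3$,
\[
 J>0.72+4-d^3-1.1(2+d)=2.52-1.1d-d^3>0 .
\]

\emph{Case 3: $y>3.08$.} Now $\nu>\nu(3)$, so $t>3$, $3\eta<0.75$ and $5He^\nu<5.55$. With $d=y-3>0$, the quantity \eqref{eq:last} exceeds
\[
 3.6(1+d)e^d\ge3.6+7.2d+5.4d^2+2.4d^3+0.75d^4 .
\]
Since $3y^2-y^3=-9d-6d^2-d^3$,
\[
 J>2.07+(1.4d^3-2.55d)+(0.75d^4-0.6d^2)\ge2.07-1.44-0.12>0 .
\]
Here we used the tangent bound $d^3\ge1.92d-1.024$ at $d=0.8$, and $(d^2-0.4)^2\ge0$.
\end{proof}

\begin{lemma}\label{lem:third}
For every sample, $g'''(z)>g'(z)$ whenever $g'(z)\le1$.
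\end{lemma}

\begin{proof}
Take $\rho=1$ in the last identity of \eqref{eq:g2} and add its derivative to it. Since $c+Dc=c\xi$, this gives
\[
 g'''-g'=\bar\tau+\frac{\overline{c\xi}+3\mu\bar c}{\bar H}-3\mu^2-2\mu^3 .
\]
Fix $z$, and with it the number $\mu$. Because $\bar h=\mu\bar H$, we can write
\[
 \bar H(g'''-g')=\bar H\bar\tau+\bar P,\qquad
 P(t)=c\xi+3\mu c-(3\mu^2+6\mu)h+(\mu^3+3\mu^2)H .
\]
Substituting $h/H=\nu$, $c/H=\eta+\nu^2$, $\eta=\nu(s-\nu)$ and $y=\nu-\mu$, we obtain
\[
 \frac PH=\eta\xi+3y^2-y^3-3\eta y+\nu^2(2s-2\nu-h).
\]
The last term equals $\nu^2s(2-q-2q/H)$, which is nonnegative by Lemma \ref{lem:bounds}. By \eqref{eq:cheb}, $\bar H\bar\tau\ge\bar H\,\overline{\tau_*}\ge\overline{H\tau_*}$. Finally, $\bar s-\mu-2=g'-1$. Combining these facts with Lemma \ref{lem:point} gives
\[
 \bar H(g'''-g')\ge\overline{HJ}+\frac{e^{-\mu}}{5}(1-g')>0 . \qedhere
\]
\end{proof}

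To prove the theorem, let $\psi(y)=g'(\hat z+y)+g'(\hat z-y)$, so that $\psi(0)=\psi'(0)=0$. By Lemma \ref{lem:second}, $e^{-z}g'(z)$ is strictly increasing, and it vanishes at $\hat z$. Hence $-1<g'<0$ to the left of $\hat z$, and $g'$ increases from $0$ to $\infty$ to the right of $\hat z$. Define $y_1>0$ by $g'(\hat z+y_1)=1$.

On $[0,y_1]$, Lemma \ref{lem:third} applies at both $\hat z+y$ and $\hat z-y$, and gives $\psi''>\psi$. Thus
\[
 \psi(y)=\int_0^y\sinh(y-u)\{\psi''(u)-\psi(u)\}\,du>0,\qquad 0<y\le y_1 .
\]
For $y>y_1$, we have $g'(\hat z+y)>1$ and $g'(\hat z-y)>-1$, so again $\psi(y)>0$. When $b=1$, we have $p\propto e^{-ng}\bar H^{a-1}$. Therefore, for $y>0$,
\[
 \frac{d}{dy}\ln\frac{p(\hat z-y)}{p(\hat z+y)}=n\psi(y)+(a-1)\{\mu(\hat z-y)+\mu(\hat z+y)\}>0 ,
\]
as required. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:median}.} For the shape parameter we use the following elementary property of the gamma distribution.

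\begin{lemma}\label{lem:gamma}
Let $G$ be the distribution function of a gamma variable $T$ whose shape and rate both equal $n\ge2$. If $Y$ has an even density that is nonincreasing on $(0,\infty)$, then $E\,G(1+Y)>1/2$.
\end{lemma}

\begin{proof}
The law of $Y$ is a mixture of uniform laws on intervals $(-y,y)$. It is therefore enough to show that
\[
 \Psi(y)=\int_0^y\{G(1+u)+G(1-u)-1\}\,du>0\qquad\text{for all }y>0 .
\]
We have $\Psi(0)=0$, $\Psi(\infty)=E(1-T)=0$ and $\Psi''(y)=G'(1+y)-G'(1-y)$. For $y\ge1$, $\Psi''$ is positive. For $0<y<1$, it has the sign of
\[
 (n-1)\ln\frac{1+y}{1-y}-2ny .
\]
This function is strictly convex, starts at zero with slope $-2$, and tends to infinity as $y\to1$. So there is a $y_0>0$ such that $\Psi$ is concave on $[0,y_0]$ and strictly convex on $[y_0,\infty)$. A strictly convex function with limit zero at infinity is positive, so $\Psi>0$ on $[y_0,\infty)$. Concavity then gives $\Psi>0$ on $(0,y_0]$.
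\end{proof}

We now prove the theorem. All probabilities below are posterior probabilities.

(i) Let $Z=\ln\lambda$ and $W=Z-\hat z$. By \eqref{eq:reflect}, $\Pr(W<-y)>\Pr(W>y)$ for $y\ge0$. Taking complements gives the same inequality for $y<0$. With $y=\ln(\lambda_{1-\gamma}/\hat\lambda)$, it yields $\lambda_\gamma\lambda_{1-\gamma}<\hat\lambda^2$. The case $\gamma=1/2$ is $\tilde\lambda<\hat\lambda$.

For the shape, first let $a=1$. Then $T=\alpha\bar H(Z)$ has the distribution function $G$ of Lemma \ref{lem:gamma} and is independent of $Z$. Since $D^2H=hw>0$, the function $\bar H$ is convex in $z$. Its tangent at $\hat z$ gives $\hat\alpha\bar H(Z)\ge1-\hat\mu W$, where $\hat\mu=\mu(\hat z)>0$. Let $W^*$ be $|W|$ multiplied by an independent fair sign. By \eqref{eq:reflect}, given $|W|$, the sign of $W$ is more likely to be negative than positive. Hence
\[
 \Pr(\alpha\le\hat\alpha)=E\,G\{\hat\alpha\bar H(Z)\}\ge E\,G(1-\hat\mu W)\ge E\,G(1+\hat\mu W^*).
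\]
The density of $W^*$ is proportional to $p(\hat z+y)+p(\hat z-y)$. It is even, and it decreases on $(0,\infty)$ because $\hat z$ is the mode of $p$. Lemma \ref{lem:gamma} now gives $\Pr(\alpha\le\hat\alpha)>1/2$.

For $a>1$, the marginal posterior density of $\alpha$ is proportional to the one for $a=1$ times the decreasing function $\alpha^{1-a}$. This can only increase $\Pr(\alpha\le\hat\alpha)$. Thus $\tilde\alpha<\hat\alpha$ for all $a\ge1$.

(ii) Take the sample $(\varepsilon,1,\dots,1)$ and let $\varepsilon\to0$. For each fixed $z$ we have $\bar H\to\infty$, so $\mu\to0$ and $g'(z)\to(n-1)w(e^z)/n>0$. Hence $\hat\lambda\to0$. On the other hand,
\[
 p(z)\propto e^{(1-b)z}h(e^z)^n\cdot\frac{h(\varepsilon e^z)}{h(e^z)}\,\bar H(z)^{-k}.
\]
The factor $e^{(1-b)z}h(e^z)^n$ does not depend on $\varepsilon$, and it is integrable because $b<1$. The remaining factor is increasing, since its logarithmic derivative is $w(e^z)-w(\varepsilon e^z)+k\mu>0$. So $\ln\tilde\lambda$ is at least the median of the fixed density proportional to $e^{(1-b)z}h(e^z)^n$. It follows that $\tilde\lambda/\hat\lambda\to\infty$. \qed

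\end{document}
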